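# How Far Hartman–Stampacchia Type Theorems for Hemivariational Inequalities Extend without Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hemivariational inequality with a monotone operator, continuous on finite dimensional subspaces, is solvable on closed bounded convex subsets of a reflexive space when a superpotential of growth $p$ acts through a compact operator $T$ into $L^p$. We ask what can replace compactness when $T$ and the superpotential are fixed. Let $1<p<\infty$, let $T$ be local (for instance a Sobolev embedding or a gradient), and let the superpotential be a difference of two convex functions of growth $p$. We prove that the energy must be asymptotically nondecreasing along rays issuing from weak limits. Otherwise, some skew affine operator yields an inequality without even approximate solutions. If one of the two convex parts is uniformly smooth, this condition characterizes approximate solvability. We deduce exact solvability criteria for classes of autonomous laws, and show that weak lower semicontinuity of the energy is not sufficient.

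**Key words:** Hemivariational inequalities, Monotone operator, Lack of compactness, Nonexistence, Critical growth

## 1. Introduction and the main results

The theorem of Hartman and Stampacchia [12] solves monotone variational inequalities on closed bounded convex sets. Panagiotopoulos, Fundo and Rădulescu [21] extended it to hemivariational inequalities, in the following setting.

Let $V$ be a real reflexive Banach space, $\Omega\subset\mathbf R^N$ a bounded open set, and $T:V\to L^p(\Omega,\mathbf R^k)$ a bounded linear operator. We write $\hat u=Tu$ and always assume $1<p<\infty$. Let $j(x,y)$ be a Carathéodory function, locally Lipschitz in $y$, whose Clarke gradient satisfies

**(j)** $\ |z|\le C_0(h(x)+|y|)^{p-1}$ for $z\in\partial j(x,y)$, where $0\le h\in L^p(\Omega)$.

With $j^0$ the Clarke directional derivative, put
$$J(u)=\int_\Omega[j(x,\hat u)-j(x,0)]\,dx,\qquad \varphi(u;v)=\int_\Omega j^0(x,\hat u;\hat v)\,dx .$$
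Call $(K,A)$ *admissible* if $K\subset V$ is nonempty, closed, bounded and convex, and $A:K\to V^*$ is monotone and continuous on finite dimensional subspaces (into the weak topology). The problem is

**(P)** Find $u\in K$ such that $\langle Au,v-u\rangle+\varphi(u;v-u)\ge0$ for all $v\in K$.

We say that $(T,j)$ has the *Hartman–Stampacchia property* if (P) is solvable for every admissible pair. Theorem 2 of [21] states that this property holds whenever $T$ is compact.

Other sufficient conditions for existence use pseudomonotonicity [4, 20], generalized monotonicity of $A$ [8], or a strongly monotone $A$ which dominates the nonconvexity of $j$ [19]. The closest necessary condition known to us is due to Ernst and Théra [10]. They proved that a bounded *linear* operator on a Hilbert space is pseudomonotone if all its variational inequalities on closed bounded convex sets are solvable. In our setting this concerns quadratic $j$. Our aim is a converse for a given nonlinear, nonsmooth law $j$ in a given space $V$.

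**DEFINITION 1.** The operator $T$ is *local* if, for every $\chi\in C_c^\infty(\mathbf R^N)$ and every sequence $e_n\rightharpoonup0$ in $V$, there are $v_n\rightharpoonup0$ in $V$ with $\|\hat v_n-\chi\hat e_n\|_p\to0$.

Compact operators are local: take $v_n=0$. Taking $v_n=\chi e_n$ shows that the identity of $L^p$, the Sobolev embeddings, and the gradient on $W^{1,p}_0$ (or on $W^{1,p}$ of a Lipschitz domain) are local.

**DEFINITION 2.** The function $j$ satisfies **(dc)** if $j=g_1-g_2$, where $g_1,g_2$ are Carathéodory functions which are convex in $y$ and satisfy (j). It satisfies **(dc′)** if, in addition, one of the $g_i$ is differentiable in $y$ and $f\mapsto\nabla g_i(\cdot,f)$ is uniformly continuous from bounded subsets of $L^p$ to $L^{p'}$.

For $p=2$, (dc′) includes the relaxed monotone laws, for which $j+\alpha|y|^2$ is convex for some $\alpha$, and also their negatives.

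The failure of solvability is measured by
$$\operatorname{gap}(K,A)=\inf_{u\in K}\sup_{v\in K}\big[-\langle Au,v-u\rangle-\varphi(u;v-u)\big]\ge0 .$$
A positive gap excludes approximate solutions as well as exact ones. The condition which takes the place of compactness is

**(R)** $\ \liminf_n\,[J(u+e_n)-J(u+\tau e_n)]\ge0$ for all $u\in V$, $e_n\rightharpoonup0$ and $\tau\in(0,1)$.

Since $J$ is Lipschitz on bounded sets, letting $\tau\to0$ shows that (R) implies sequential weak lower semicontinuity of $J$.

**THEOREM 1.** *Let $T$ be local and let $j$ satisfy (dc). If (R) fails, there is an admissible pair $(K,A)$ with $\operatorname{gap}(K,A)>0$. The operator $A$ is affine, has bounded range, and satisfies*
$$\langle Au-Av,u-v\rangle=0\qquad(u,v\in K).$$
*If $V$ is a Hilbert space, one can take $Au=Su-f$, where $S:V\to V^*$ is bounded, linear and skew-adjoint, and $f\in V^*$.*

Recall that $A$ is of type $(S_+)$ if $u_n\rightharpoonup u$ in $K$ and $\limsup\langle Au_n,u_n-u\rangle\le0$ imply $u_n\to u$.

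**THEOREM 2.** *Let $T$ be local and let $j$ satisfy (dc′). The following are equivalent:*

*(i) condition (R) holds;*

*(ii) $\limsup_n\varphi(u_n;u-u_n)\le0$ whenever $u_n\rightharpoonup u$;*

*(iii) (P) is solvable for every admissible pair with $A$ of type $(S_+)$;*

*(iv) $\operatorname{gap}(K,A)=0$ for every admissible pair.*

*If $V$ is a Hilbert space, they are also equivalent to:*

*(v) (P) is solvable for every admissible pair with $\langle Au,v\rangle=a(u,v)-\langle f,v\rangle$, where $a$ is a continuous coercive bilinear form and $f\in V^*$.*

**REMARK 1.** For single-valued operators, (ii) goes back to Calvert and Webb [6] and Hess [13], and (ii)⇒(iii)⇒(iv) follows classical lines. The new assertion is necessity. We do not claim that (R) always gives exact solutions for every monotone $A$. Section 3 proves that it does in three classes of problems.

**REMARK 2.** Condition (dc) cannot simply be deleted. There are well-known Lipschitz functions on $\mathbf R$ with $\partial j\equiv[-1,1]$. For them $\varphi\ge0$, so (P) is always solvable by [12]. They are not convex, so (R) fails when $T$ is the identity. Section 3.4 shows that Theorem 1 also fails for general smooth functionals in place of $J$.

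To prove Theorem 1 we reproduce one violation of (R) on many disjoint parts of $\Omega$. Each part gives an infinite dimensional simplex whose vertices attract nearby points. The simplices are then coupled by the map in the next lemma.

Let $\Delta=\{t\in\ell^2:t_n\ge0,\ \sum t_n\le1\}$. We write $\mathbf 1_n$ for the unit vectors, $\mathbf 1_S$ for the indicator of a finite set $S$, and $|\cdot|$ for the Hilbert norm of $(\ell^2)^r$.

**LEMMA 1.** *There is $\theta_0>0$ with the following property. For each $\theta\in(0,\theta_0]$ there are $r\in\mathbf N$ and a nonexpansive map $b:\Delta^r\to\Delta^r$ such that every $t\in\Delta^r$ admits $c\le r$ and $n\in\mathbf N$ with*
$$|b_c(t)-\mathbf 1_n|\le2\theta,\qquad |t_c-\mathbf 1_n|\ge\theta. \tag{1}$$

*Proof.* Lin and Sternfeld [17] proved that a convex subset of a normed space which is not totally bounded has a Lipschitz self-map with positive minimal displacement. Take such a map on $\Delta$ and compose it with the metric projection onto $\Delta$. This gives a Lipschitz map $F:\ell^2\to\Delta$ and $\kappa\in(0,1]$ with $|F(y)-y|\ge\kappa$ for all $y$. Put $\theta_0=\kappa/8$ and fix an integer $q$ with $7q^{-1/4}<\kappa/2$.

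*Step 1. There is a Lipschitz map $\Gamma:\Delta^q\to\Delta^q$ such that every $x$ admits $i,n$ with $\Gamma_i(x)=\mathbf 1_n$ and $|x_i-\mathbf 1_n|>\theta_0$.*

We use a unary code which tolerates a few faulty digits, a device from the complexity theory of fixed points (cf. [9]). For $i\le q$, let $(S_{i,n})_n$ list without repetition the subsets of $\mathbf N$ with at most $q/i$ elements. For $x\in\Delta^q$ and $y\in\Delta$, set
$$D(x)=\frac1q\sum_{i=1}^q\sum_n(2x_{i,n}-1)_+\mathbf 1_{S_{i,n}},$$
$$\gamma_{i,n}(y)=\min\Big\{\min_{\nu\in S_{i,n}}\big(y_\nu-\tfrac iq\big),\ \inf_{\nu\notin S_{i,n}}\big(\tfrac iq-y_\nu\big)\Big\},$$
$$\Gamma_i(x)=\sum_n\min\big\{1,\,4q\,\gamma_{i,n}(F(D(x)))_+\big\}\,\mathbf 1_n .$$
In each sum over $n$, the coefficients are uniformly Lipschitz and at most one is nonzero. Hence $D$ and $\Gamma$ are Lipschitz.

Fix $x$, put $y=F(D(x))$, and define $n(i)$ by $S_{i,n(i)}=\{\nu:y_\nu>i/q\}$. The vector $Y=q^{-1}\sum_i\mathbf 1_{S_{i,n(i)}}$ satisfies $0\le y_\nu-Y_\nu\le\min\{y_\nu,1/q\}$. Thus $|y-Y|\le q^{-1/2}$.

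Call $i$ good if $|y_\nu-i/q|\ge1/(4q)$ for all $\nu$. For good $i$ we have $\Gamma_i(x)=\mathbf 1_{n(i)}$. Distinct bad indices $i$ correspond to distinct coordinates $y_\nu\ge i/(2q)$. Since $\sum y_\nu\le1$, the number $\beta$ of bad indices is at most $2\sqrt q$.

Suppose that $|x_i-\mathbf 1_{n(i)}|\le\theta_0$ for every good $i$. Then
$$|D(x)-Y|\le\frac1q\Big(\sum_{i\text{ good}}2\theta_0\sqrt{q/i}+\sum_{i\text{ bad}}2\sqrt{q/i}\Big)\le4\theta_0+4\sqrt{\beta/q}.$$
It follows that $|D(x)-F(D(x))|\le\kappa/2+7q^{-1/4}<\kappa$, a contradiction.

*Step 2. Reduction of the Lipschitz constant.* Put $\lambda=1-\theta$. Choose positive integers $l_0<l_1$ with $\lambda^2(l_0+1)\le l_0$ and $l_0\operatorname{Lip}(\Gamma)^2\le l_1$. Index the factors of $\Delta^r$ by the triples $c=(i,l,a)$ with $i\le q$, $l_0\le l\le l_1$ and $1\le a\le l$. Let $m_{i,l}(t)=l^{-1}\sum_at_{(i,l,a)}$, and define
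$$b_{(i,l,a)}(t)=\begin{cases}\Gamma_i\big(m_{1,l_1}(t),\dots,m_{q,l_1}(t)\big),&l=l_0,\\ \lambda\, m_{i,l-1}(t),&l>l_0.\end{cases}$$
Since $\lambda^2l\le l-1$ for $l>l_0$,
$$|b(t)-b(t')|^2\le\sum_{i,l}l\,|m_{i,l}(t-t')|^2\le|t-t'|^2 .$$

Given $t$, apply Step 1 to $x=(m_{i,l_1}(t))_i$ to obtain $i$ and $n$. Some $c=(i,l,a)$ then satisfies $|t_c-\mathbf 1_n|\ge\theta$. Choose one with $l$ minimal. If $l=l_0$, then $b_c(t)=\mathbf 1_n$. Otherwise $|m_{i,l-1}(t)-\mathbf 1_n|<\theta$, and so $|b_c(t)-\mathbf 1_n|\le2\theta$. □

## 2. Proof of the theorems

### 2.1. PROOF OF THEOREM 1

Take $C_0,h$ so that (j) holds for both $g_1$ and $g_2$. As (R) fails, there are $u_*\in V$, $e_n\rightharpoonup0$ and $\tau\in(0,1)$ such that $J(u_*+e_n)-J(u_*+\tau e_n)$ has a negative limit. For $f\in L^p$, put
$$\mathfrak m[f]=(h+|\hat u_*|+|f|)^p,\qquad \mathfrak d[f]=j(\cdot,\hat u_*+f)-j(\cdot,\hat u_*+\tau f),$$
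extended by zero outside $\Omega$. Then $|\mathfrak d[f]|\le2C_0\mathfrak m[f]$, and both maps are Lipschitz from bounded subsets of $L^p$ to $L^1$.

We need two lemmas. The first treats concentration and oscillation separately, as in [18].

**LEMMA 2.** *There is $\delta>0$ with the following property. For every $r$ there is $\mu>0$ such that, for every $\varepsilon>0$, there are disjoint Borel sets $E_1,\dots,E_r\subset\Omega$ and weakly null sequences $(e^c_n)_n$ in $V$ satisfying, for all $c$ and $n$,*
$$\int_{E_c}\mathfrak m[\hat e^c_n]\,dx\le\mu,\qquad \int_{E_c}\mathfrak d[\hat e^c_n]\,dx\le-\delta\mu, \tag{2}$$
$$\|\hat e^c_n\|_{L^p(\Omega\setminus E_c)}\le\varepsilon. \tag{3}$$

*Proof.* Along a subsequence, $\mathfrak m[\hat e_n]\,dx$ and $\mathfrak d[\hat e_n]\,dx$ converge weakly\* to measures $\mathfrak m$ and $\mathfrak d$. We have $|\mathfrak d|\le2C_0\mathfrak m$ and $\mathfrak d(\mathbf R^N)<0$. Integrals over a set $E$ converge to $\mathfrak m(E)$ and $\mathfrak d(E)$ whenever $\mathfrak m(\partial E)=0$.

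By locality, it suffices to obtain (2) and (3) as strict inequalities in the upper limit, with subsequences of $\chi_c\hat e_n$ in place of $\hat e^c_n$. Here $0\le\chi_c\le1$ are smooth cut-off functions. Below, $\sigma>0$ is arbitrarily small.

*Case 1: $\mathfrak d(\{x_0\})=-d_0<0$ for some $x_0$.* Put $m_0=\mathfrak m(\{x_0\})$, $\mu=2m_0$ and $\delta=d_0/(4m_0)$. All balls below are centred at $x_0$ and have $\mathfrak m$-null boundary. Choose a ball $B$ with $\mathfrak m(B)\le m_0+\sigma$, and a cut-off $\chi$ supported in $B$ and equal to $1$ on a ball $B_1$.

Given $B_i$, choose $n_i>n_{i-1}$ so that the integrals of $\mathfrak m[\hat e_{n_i}]$ and $\mathfrak d[\hat e_{n_i}]$ over $B_i$ are within $1/i$ of $\mathfrak m(B_i)$ and $\mathfrak d(B_i)$. Then choose $B_{i+1}$, of at most half the radius, with $\int_{B_{i+1}}\mathfrak m[\hat e_{n_i}]\le1/i$. For $D_i=B_i\setminus B_{i+1}$ we obtain
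$$\int_{D_i}\mathfrak m[\hat e_{n_i}]\to m_0,\qquad\int_{D_i}\mathfrak d[\hat e_{n_i}]\to-d_0,\qquad\limsup_i\int_{B\setminus D_i}\mathfrak m[\hat e_{n_i}]\le\sigma .$$
Take $E_c=\Omega\cap\bigcup_{i\equiv c}D_i$ and the sequence $(\chi\hat e_{n_i})_{i\equiv c}$, with congruences modulo $r$.

*Case 2: $\mathfrak d(\{x\})\ge0$ for all $x$.* Let $X$ be the complement of the set of atoms of $\mathfrak m$. Then $\mathfrak d(X)=-d_0<0$ and $m_0=\mathfrak m(X)>0$. Put $\mu=2m_0/r$ and $\delta=d_0/(4m_0)$. By Lyapunov's convexity theorem, $X$ splits into Borel sets $X_1,\dots,X_r$ with $\mathfrak m(X_c)=m_0/r$ and $\mathfrak d(X_c)=-d_0/r$.

Choose compact sets $Y_c\subset X_c$ with $\mathfrak m(X_c\setminus Y_c)\le\sigma$. Next choose bounded open sets $Y_c\subset O'_c\Subset O_c$ with $\mathfrak m$-null boundaries, such that the $O_c$ are disjoint and $\mathfrak m(O_c\setminus Y_c)\le\sigma$. Take $E_c=\Omega\cap O'_c$, and take $\chi_c$ supported in $O_c$ and equal to $1$ on $O'_c$.

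In both cases the upper limits of the integrals in (2) are at most $\mu/2+O(\sigma)$ and $-2\delta\mu+O(\sigma)$. That of the norm in (3) is at most $\sigma^{1/p}$. □

The second lemma produces the attracting vertices. It moves the sequence away from the kinks of $j$ by a perturbation in the spirit of [3]. For a set $E$ and $\mu>0$, write
$$\|f\|_E=\Big(\frac1\mu\int_E|f|^p\,dx\Big)^{1/p},\qquad\varphi_E(f;v)=\frac1\mu\int_Ej^0(x,\hat u_*+f;v)\,dx .$$

**LEMMA 3.** *There are $\rho,\eta,\alpha,L>0$, depending only on $p,C_0,\tau,\delta$, with the following property. Suppose that $E$, $\mu$ and a weakly null sequence $(e_n)$ satisfy (2). Then there are $w_n\rightharpoonup w_\infty$ in $V$ such that $\inf_n\|w_n-w_\infty\|>0$ and each $w_n/\rho$ lies in the absolutely convex hull of $\{e_i\}$. Moreover, with $w(t)=w_\infty+\sum_nt_n(w_n-w_\infty)$,*
$$\varphi_E\big(f;\hat w_n-\hat w(t)\big)\le-\alpha|\mathbf 1_n-t|+L|\mathbf 1_n-t|^2 \tag{4}$$
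*for all $n$, all $t\in\Delta$ and all $f$ with $\|f-\hat w(t)\|_E\le\eta$.*

These properties pass to every subsequence of $(w_n)$.

*Proof.* Let $G_i(f)=\mu^{-1}\int_E[g_i(x,\hat u_*+f)-g_i(x,\hat u_*)]\,dx$. By (2), $\|\hat e_n\|_E\le1$, and the convex functions $G_i$ are $M$-Lipschitz on the ball $\|f\|_E\le4$, where $M=5^{p-1}C_0$. On this ball $|\varphi_E(f;v)|\le2M\|v\|_E$. All arguments of $G_i$ below lie in the ball. Put
$$\Phi_s(f;v)=\frac{G_1(f+sv)-G_1(f)+G_2(f-sv)-G_2(f)}s .$$
This function is $(4M/s)$-Lipschitz in $f$. By convexity,
$$\varphi_E(f;v)\le\Phi_s(f;v),\qquad\langle z^1-z^2,v\rangle\le\Phi_s(f;v)\quad\text{for }z^i\in\partial G_i(f). \tag{5}$$

*Step 1. A point of negative slope on each ray.* Let $s_0=\min\{1,\delta/(4M)\}$. By (2) and the Lipschitz bounds,
$$\int_\tau^1\Phi_{s_0}(\lambda\hat e_n;\hat e_n)\,d\lambda\le(G_1-G_2)(\hat e_n)-(G_1-G_2)(\tau\hat e_n)+2Ms_0\le-\frac\delta2 .$$
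Hence $\Phi_{s_0}(\tau_n\hat e_n;\hat e_n)\le-\delta/2$ for some $\tau_n\in[\tau,1]$.

*Step 2. Perturbation.* Put $\rho=1+M^2$ and $\alpha=\tau\delta/16$. Fix $C\ge4M$ with
$$\big(8M^2/s_0+8M^2+4\rho+4\big)/C\le4\alpha .$$
Every $L^p$ space is uniformly smooth, with a modulus depending only on $p$. So there is $s\in(0,1/(4\rho)]$, depending only on $p,\rho,C$, such that
$$\|f+sv\|_E^2+\|f-sv\|_E^2-2\|f\|_E^2\le s/C^2\qquad(\|f\|_E\le1,\ \|v\|_E\le2\rho).$$

Let $G=G_1+G_2$. For finitely supported $a$, write $\Lambda a=\sum a_ie_i$ and $|a|_1=\sum|a_i|$. On the set $\{\|T\Lambda a\|_E\le1\}$ consider
$$\Psi_n(a)=G(\tau_n\hat e_n+T\Lambda a)-C\|T\Lambda a\|_E^2-|a|_1/C .$$
Choose $a^n$ with $\Psi_n(a^n)\ge\max\{\Psi_n(0),\ \sup\Psi_n-s/C\}$. Comparison with $a=0$ gives
$$\|T\Lambda a^n\|_E\le2M/C\le1/2,\qquad|a^n|_1\le M^2 .$$

Set $w_n=\tau_ne_n+\Lambda a^n$. Then $\|\hat w_n\|_E\le2$, and $w_n-w_m=\Lambda\beta$ with $|\beta|_1\le2\rho$. Put $v=\hat w_n-\hat w_m$. Comparing $a^n$ with $a^n\pm s\beta$, we find
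$$G(\hat w_n+sv)+G(\hat w_n-sv)-2G(\hat w_n)\le(4\rho+3)s/C .$$
Choose $z_n\in\partial G_1(\hat w_n)-\partial G_2(\hat w_n)$, so that $\|z_n\|\le2M$. The left side above equals $s[\Phi_s(\hat w_n;v)+\Phi_s(\hat w_n;-v)]$. Thus (5) yields
$$\Phi_s(\hat w_n;\hat w_n-\hat w_m)\le\langle z_n,\hat w_n-\hat w_m\rangle+(4\rho+3)/C. \tag{6}$$
By (5) and Step 1, we also have $\langle z_n,\hat e_n\rangle\le-\delta/2+8M^2/(s_0C)$.

*Step 3. Choice of a subsequence.* We may assume that $w_n\rightharpoonup w_\infty$ and $z_n\rightharpoonup z$. Write $\langle z_n,\hat e_m\rangle=\langle z_n-z,\hat e_m\rangle+\langle z,\hat e_m\rangle$. Both $(z_n-z)$ and $(\hat e_m)$ are weakly null. An inductive selection therefore gives $|\langle z_n,\hat e_m\rangle|\le1/C$ for all retained $n\ne m$. With (6), this yields
$$\Phi_s(\hat w_n;\hat w_n-\hat w_m)\le-\frac{\tau\delta}2+\frac{8M^2/s_0+8M^2+4\rho+4}C\le-4\alpha .$$
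Put $\eta=\min\{1/2,\alpha s/(4M)\}$. Then
$$\varphi_E(f;\hat w_n-\hat w_m)\le-2\alpha\qquad(m\ne n,\ \|f-\hat w_n\|_E\le2\eta). \tag{7}$$
The function $\varphi_E(f;\cdot)$ is sublinear and continuous, hence weakly lower semicontinuous. So (7) also holds for $m=\infty$. In particular $\|\hat w_n-\hat w_\infty\|_E\ge\alpha/M$, which bounds $\|w_n-w_\infty\|$ from below.

*Step 4. Proof of (4).* Let $d=|\mathbf 1_n-t|$, so that $1-t_n\le d\le2(1-t_n)$. The vector $w_n-w(t)$ is a nonnegative combination of the $w_n-w_m$, $m\ne n$ (including $m=\infty$), with total weight $1-t_n$. Hence $\|\hat w_n-\hat w(t)\|_E\le4d$.

If $4d\le\eta$, then (7) and sublinearity bound the left side of (4) by $-\alpha d$. If $4d>\eta$, it is at most $8Md\le-\alpha d+Ld^2$, where $L=4(8M+\alpha)/\eta$. □

*Proof of Theorem 1.* We choose the constants in the following order. Take $\delta$ from Lemma 2 and $\rho,\eta,\alpha,L$ from Lemma 3. Put
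$$\theta=\min\{\theta_0,\alpha/(4L)\},\qquad\sigma=\min\{1,\alpha\theta/(16L)\}.$$
Take $r,b$ from Lemma 1, and then $\mu$ from Lemma 2. Finally, let $\varepsilon\in(0,1]$ be small. Lemmas 2 and 3 give sets $E_c$, sequences $w^c_n\rightharpoonup w^c_\infty$ and maps $w^c(\cdot)$, for $c\le r$. The constants in $O(\cdot)$ below depend neither on $\varepsilon$ nor on the points considered.

*Step 1. A skew affine model.* Let $H=(\ell^2)^r$. The map $\mathcal A=L(\mathrm{Id}-b)$ is monotone and $2L$-Lipschitz on $\Delta^r$. We linearize it by a variant of the representation of monotone operators through skew-symmetric saddle functions [15].

Identify $H\times H\times\mathbf R$ with $\ell^2(I)$, where $I$ is countable. Let $Z$ be the closed convex hull of the points
$$\iota(t)=(t,\ \mathcal At,\ \langle\mathcal At,t\rangle),\qquad t\in\Delta^r .$$
The set $Z$ is weakly compact, and it is bounded in $\ell^1(I)$. Define $A_0(t,\xi,a)=\frac12(\xi,-t,1)$, whose linear part is skew. For $\zeta=(t,\xi,a)\in Z$ and $t'\in\Delta^r$,
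$$\langle A_0\zeta,\iota(t')-\zeta\rangle=\tfrac12\big(\langle\xi,t'\rangle-a+\langle\mathcal At',t'-t\rangle\big)\le\langle\mathcal At',t'-t\rangle. \tag{8}$$
Indeed, for $\zeta=\iota(t)$ the inequality is the monotonicity of $\mathcal A$, and both sides are continuous and affine in $\zeta$.

*Step 2. Transfer to $V$.* The sequences $(w^c_n-w^c_\infty)_n$ are weakly null and bounded away from zero. Apply Mazur's selection of basic sequences [2, §1.5], drawing terms in turn from these $r$ sequences and from an extra copy of the first one. After relabelling, we obtain a weakly null basic family $(f_\nu)_{\nu\in I}$, arranged as follows:

- to the coordinate $(c,n)$ of the first factor $H$ corresponds $w^c_n-w^c_\infty$;
- to all other coordinates correspond the extra vectors, rescaled to norm $\varepsilon$.

By the Hahn–Banach theorem there is a bounded biorthogonal family $(f_\nu^*)$ in $V^*$. Define
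$$U(\zeta)=u_*+\sum_cw^c_\infty+\sum_\nu\zeta_\nu f_\nu,\qquad K=U(Z),\qquad AU(\zeta)=\mu\sum_\nu(A_0\zeta)_\nu f^*_\nu .$$
The series converge absolutely, and $U$ is affine and injective. It is weakly continuous on $Z$, because $Z$ is $\ell^1$-bounded and $(f_\nu)$ is weakly null. Hence $K$ is convex and weakly compact. The operator $A$ is affine with bounded range, and
$$\langle AU(\zeta),U(\zeta')-U(\zeta)\rangle=\mu\langle A_0\zeta,\zeta'-\zeta\rangle. \tag{9}$$
It follows that $\langle Au-Av,u-v\rangle=0$ on $K$. An affine map on a finite dimensional convex set is continuous, so $(K,A)$ is admissible.

If $V$ is a Hilbert space, select the $f_\nu$ so nearly orthogonal that they form a Riesz sequence. There is then a bounded linear $Q:V\to\ell^2(I)$ sending them to the unit vectors. The operator $Au=\mu Q^*A_0(Q(u-U(0)))$ satisfies (9) and has the form $Su-f$.

*Step 3. The gap is positive.* Let $u=U(\zeta)$, where $\zeta=(t,\xi,a)\in Z$. Choose $c,n$ as in (1), and put $d=|\mathbf 1_n-t_c|\in[\theta,\sqrt2]$. Obtain $t'$ from $t$ by replacing $t_c$ with $t_c+\sigma(\mathbf 1_n-t_c)$. Set $v=U(\iota(t'))\in K$. By (8), (9) and (1),
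$$\begin{aligned}\mu^{-1}\langle Au,v-u\rangle&\le\sigma L\langle t_c-b_c(t),\mathbf 1_n-t_c\rangle+4L\sigma^2\\&\le\sigma(-Ld^2+2L\theta d)+4L\sigma^2.\end{aligned} \tag{10}$$

In the norm of $V$ we have
$$u=u_*+\sum_{c'}w^{c'}(t_{c'})+O(\varepsilon),\qquad v-u=\sigma\big(w^c_n-w^c(t_c)\big)+O(\varepsilon).$$
By (2) and (3), each function $\hat w^{c'}(\cdot)$ has $L^p$ norm at most $\rho\mu^{1/p}$ on $E_{c'}$, and at most $\rho\varepsilon$ outside $E_{c'}$. Consequently,
$$\|\hat u\|_p=O(1),\qquad\|\hat u-\hat u_*-\hat w^c(t_c)\|_{E_c}=O(\varepsilon),\qquad\|\hat v-\hat u\|_{L^p(\Omega\setminus E_c)}=O(\varepsilon).$$
For small $\varepsilon$ we may therefore apply (4) on $E_c$. Estimating the remainders by (j) and Hölder's inequality, we get
$$\varphi(u;v-u)\le\mu\sigma(-\alpha d+Ld^2)+O(\varepsilon).$$
When this is combined with (10), the terms $Ld^2$ cancel. Since $2L\theta\le\alpha/2$, $d\ge\theta$ and $4L\sigma\le\alpha\theta/4$, we conclude that
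$$\langle Au,v-u\rangle+\varphi(u;v-u)\le-\mu\sigma\alpha\theta/4+O(\varepsilon).$$
Thus $\operatorname{gap}(K,A)\ge\mu\sigma\alpha\theta/8$ once $\varepsilon$ is small enough. □

### 2.2. PROOF OF THEOREM 2

We record the usual Galerkin argument in a form which also serves Section 3.

**LEMMA 4.** *Assume (j) and condition (ii) of Theorem 2, and let $(K,A)$ be admissible. Then (P) has a solution in each of the following cases:*

*(a) $A$ is of type $(S_+)$;*

*(b) $j(x,\cdot)$ is convex;*

*(c) $u_n\rightharpoonup u$ and $\varphi(u_n;u-u_n)\to0$ imply $\limsup_n\varphi(u_n;v)\le\varphi(u;v)$ for all $v\in V$.*

*Proof.* For each finite dimensional subspace $F$ meeting $K$, the problem on $K\cap F$ has a solution $u_F$, by [21, Corollary 1]. By weak compactness, the weak closures of the sets $W_F=\{u_{F'}:F'\supset F\}$ have a common point $u\in K$.

Fix $v\in K$ and a subspace $F$ containing $u$ and $v$. Since $W_F$ is bounded and $V$ is reflexive, some sequence $u_n\in W_F$ converges weakly to $u$. We have
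$$\varphi(u_n;u-u_n)\ge\langle Au_n,u_n-u\rangle\ge\langle Au,u_n-u\rangle\to0 .$$
By (ii), all three terms tend to zero. For $v_\lambda=u+\lambda(v-u)$ with $0<\lambda<1$, monotonicity gives
$$0\le\lambda\langle Av_\lambda,v-u\rangle+\limsup_n\varphi(u_n;v_\lambda-u_n).$$

In case (a), $u_n\to u$. The upper limit is then at most $\lambda\varphi(u;v-u)$, because $\varphi$ is upper semicontinuous [21, Lemma 1(a)]. In case (c), the same bound follows from sublinearity. In case (b), the upper limit is at most $J(v_\lambda)-J(u)=\lambda\varphi(u;v-u)+o(\lambda)$. In each case, divide by $\lambda$ and let $\lambda\to0$. □

*Proof of Theorem 2.* (i)⇒(ii). Put $e_n=u_n-u$ and use $j^0(x,y;-e)\le g_1'(x,y;-e)+g_2'(x,y;e)$. If $g_2$ is the smooth part, convexity of $g_1$ gives, for $0<s<1$,
$$\varphi(u_n;-e_n)\le s^{-1}[J(u_n-se_n)-J(u_n)]+\omega(s),$$
where $\omega(s)\to0$ as $s\to0$, independently of $n$. If $g_1$ is the smooth part, the same holds with $J(u_n)-J(u_n+se_n)$ in the bracket. By (R), either bracket has nonpositive upper limit. Now let $s\to0$.

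(ii)⇒(iii) is Lemma 4(a).

(iii)⇒(iv). After an equivalent renorming of $V$, the duality map $\mathcal J$ is single-valued, monotone, bounded, continuous and of type $(S_+)$; see [5]. Then $A+\varepsilon\mathcal J$ is monotone and of type $(S_+)$. Solving its problem shows that $\operatorname{gap}(K,A)=O(\varepsilon)$ for every $\varepsilon>0$.

(iv)⇒(i) follows from Theorem 1.

In a Hilbert space, (iii) implies (v). If (R) fails, take $K,S,f$ from Theorem 1. For small $\varepsilon>0$, the coercive form $a(u,v)=\langle Su,v\rangle+\varepsilon(u,v)_V$ still gives a positive gap, so (v) fails. □

## 3. Applications

### 3.1. COMPACTNESS AND CONVEXITY

**COROLLARY 1.** *(a) Let $T$ be local. Then $(T,j)$ has the Hartman–Stampacchia property for all $j$ satisfying (j) if and only if $T$ is compact.*

*(b) Let $T$ be the identity of $L^p(\Omega,\mathbf R^k)$, or the gradient on the scalar space $W^{1,p}_0(\Omega)$. Let $j=j(y)$ satisfy (dc). Then $(T,j)$ has the property if and only if $j$ is convex.*

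*Proof.* (a) Sufficiency is [21, Theorem 2]. If $T$ is not compact, there are $e_n\rightharpoonup0$ with $\|\hat e_n\|_p=1$. Then (R) fails for $j=-|y|^p$ and $u=0$, and Theorem 1 applies.

(b) By Theorem 1, the property implies (R), hence sequential weak lower semicontinuity of $J$. In both settings it is classical that this forces $j$ to be convex. Conversely, if $j$ is convex, then $\varphi(u_n;u-u_n)\le J(u)-J(u_n)$. So (ii) holds and Lemma 4(b) applies. □

### 3.2. SEMIPERMEABILITY LAWS WITH CRITICAL GROWTH

The interior semipermeability problem of [21, §3.3] is posed in $H^1_0(\Omega)$ with $N=3$. There the compactness argument stops short of $p=6$. The next result identifies the laws of class (dc′) for which the abstract theorem survives at the critical exponent.

**COROLLARY 2.** *Let $1<q<N$ and $p=Nq/(N-q)$. Let $T$ be the embedding of $W_0^{1,q}(\Omega,\mathbf R^k)$ into $L^p$, and let $j=j(y)$ satisfy (dc′). Then $(T,j)$ has the Hartman–Stampacchia property if and only if*
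$$\limsup_{|y|\to\infty}\frac{j^0(y;-y)}{|y|^p}\le0. \tag{11}$$

*Proof.* Suppose that $j^0(y_n;-y_n)\ge\delta|y_n|^p$, with $\delta>0$ and $|y_n|\to\infty$. Let $0\le\chi\le1$ be smooth, equal to $1$ on the unit ball $B_1$ and supported in $B_{1+\sigma}$. Fix $x_0\in\Omega$ and put
$$u_n(x)=y_n\,\chi\big(|y_n|^{p/N}(x-x_0)\big).$$
For large $n$ these functions form a bounded, weakly null sequence in $W_0^{1,q}$, and
$$\varphi(u_n;-u_n)\ge\delta|B_1|-C|B_{1+\sigma}\setminus B_1| ,$$
with $C$ independent of $\sigma$. For small $\sigma$ this violates (ii), so the property fails by Theorem 2.

Conversely, assume (11) and let $u_n\rightharpoonup u$. By the theorems of Rellich and Egorov, we may assume uniform convergence outside a set $E$ of arbitrarily small measure. For each $\varepsilon>0$,
$$j^0(u_n;u-u_n)\le\varepsilon|u_n|^p+C_\varepsilon+C(1+|u_n|)^{p-1}|u| .$$
Using this on $E$, we get $\limsup\varphi(u_n;u-u_n)\le C\varepsilon+C_\varepsilon|E|+C\|u\|_{L^p(E)}$. This proves (ii). Fatou's lemma outside $E$ and Hölder's inequality on $E$ give $\limsup\varphi(u_n;v)\le\varphi(u;v)$. Thus Lemma 4(c) applies. □

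### 3.3. LAWS DEPENDING ON THE DEFORMATION GRADIENT

For vector-valued functions, weak lower semicontinuity is governed by quasiconvexity. Solvability is governed instead by quasimonotonicity in the sense of Zhang [22], whose relation to pseudomonotonicity was studied by Landes [16]. In the next corollary the sufficiency proof uses standard tools; the necessity is the new part.

**COROLLARY 3.** *Let $p\ge2$, and let $T=\nabla$ on $W_0^{1,p}(\Omega,\mathbf R^m)$. Let $j=j(F)$ be of class $C^2$, with $|D^2j(F)|\le C(1+|F|)^{p-2}$. Then $(T,j)$ has the Hartman–Stampacchia property if and only if*
$$\int Dj(F+\nabla\psi):\nabla\psi\,dx\ge0\quad\text{for all }F\text{ and all }\psi\in C_c^\infty(\mathbf R^N,\mathbf R^m). \tag{12}$$

*Proof.* Condition (dc′) holds with $g_2=C'(1+|F|^2)^{p/2}$ and $C'$ large. Suppose that (12) fails for $F$ and $\psi$. Take $u$ with $\nabla u=F$ on a cube in $\Omega$, and add to $u$ finer and finer periodic rescalings of $\psi$ in that cube. The resulting sequence violates (ii), so the property fails by Theorem 2.

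Assume (12) and let $u_n\rightharpoonup u$. We use the decomposition lemma [11], followed by a cut-off near $\partial\Omega$. Along a subsequence it gives $u_n-u=a_n+b_n$ in $W_0^{1,p}$, where $(|\nabla a_n|^p)$ is equi-integrable and $|\{\nabla b_n\ne0\}|\to0$. We may assume that $\nabla u_n$ generates a Young measure $(\nu_x)$. For a measure $\nu$ with barycentre $\bar\nu$, put $\mathcal E(\nu)=\int Dj(\xi):(\xi-\bar\nu)\,d\nu$. Splitting $\Omega$ into $\{\nabla b_n=0\}$ and its complement, we find
$$-\varphi(u_n;u-u_n)=\int_\Omega\mathcal E(\nu_x)\,dx+\int_\Omega Dj(\nabla b_n):\nabla b_n\,dx+o(1).$$
The last integral is nonnegative by (12) and density.

By [14], almost every $\nu_x$ is a homogeneous $W^{1,p}$ gradient Young measure. These are exactly the probability measures with finite $p$-th moment which satisfy Jensen's inequality for quasiconvex functions of growth $p$. Each is generated on a cube by a $p$-equi-integrable sequence $\bar\nu+\nabla\psi_n$, with $\psi_n$ smooth and compactly supported. Hence $\mathcal E\ge0$ on this class, and (ii) follows.

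If $\varphi(u_n;u-u_n)\to0$, then $\mathcal E(\nu_x)=0$ almost everywhere. Let $\nu$ be such a measure, let $R$ be a rank-one matrix, and let $s\in\mathbf R$. Quasiconvex functions are rank-one convex, so $\nu'=\frac12(\nu+\delta_{\bar\nu+sR})$ belongs to the same class. Therefore
$$0\le\mathcal E(\nu')=\frac s4\Big(Dj(\bar\nu+sR)-\int Dj\,d\nu\Big):R .$$
Letting $s\to0$ from both sides gives $\int Dj\,d\nu=Dj(\bar\nu)$. Thus $Dj(\nabla u_n)\rightharpoonup Dj(\nabla u)$ in $L^{p'}$, and Lemma 4(c) applies. □

A nonsmooth penalty for change of volume shows explicitly that weak lower semicontinuity is not enough.

**COROLLARY 4.** *Let $\Omega=(0,2\pi)^2$, $V=H^1(\Omega,\mathbf R^2)$, $T=\nabla$ and $j(F)=|\det F-1|$. Consider (P) with $\langle Au,v\rangle=a(u,v)-\langle f,v\rangle$, where $a$ is a continuous coercive bilinear form. If $a$ is symmetric, there is a solution for every $f$ and every nonempty closed bounded convex $K$. For some nonsymmetric $a$, and some $f$ and $K$, the gap is positive.*

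*Proof.* The function $j$ is nonnegative, polyconvex and of quadratic growth. So $J$ is sequentially weakly lower semicontinuous [1]. For symmetric $a$, the functional $\frac12a(u,u)-\langle f,u\rangle+J(u)$ therefore has a minimizer on $K$. This minimizer solves (P), because $J^0\le\varphi$ [7, §2.7].

The function $j+|F|^2/2$ is a maximum of two convex quadratics, so (dc′) holds. Take $u(x)=x$ and
$$e_n(x)=n^{-1}\big(\sin nx_2,\ \sin(nx_1+\sin nx_2)\big)\rightharpoonup0 .$$
A direct computation gives
$$\det\nabla(u+\tau e_n)=1+\tau(1-\tau)\cos(nx_2)\cos(nx_1+\sin nx_2).$$
Hence $J(u+e_n)=0$, whereas $J(u+e_n/2)=4$. Condition (R) fails, and the last paragraph of the proof of Theorem 2 supplies $a$, $f$ and $K$. □

### 3.4. THE ROLE OF THE INTEGRAL STRUCTURE

Theorem 1 has no analogue for arbitrary functionals, even those with Lipschitz gradient. On $V=\ell^2$, let
$$J(u)=\tfrac12|u|^2+\sum_n\beta_n(u),\qquad\beta_n(u)=-\kappa\,\chi(|u-\mathbf 1_n|^2)\sin\frac{2(u_n-1)}\kappa .$$
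Here $\chi\in C_c^\infty(-\frac14,\frac14)$, $\chi(0)=1$, and $\kappa>0$ satisfies $4\kappa\|\chi'\|_\infty\le1$. The $\beta_n$ are supported in the disjoint balls $B_n=B(\mathbf 1_n,\frac12)$. The function $\tau\mapsto J(\tau\mathbf 1_n)$ does not depend on $n$ and has derivative $-1$ at $\tau=1$. So (R) fails.

Nevertheless, the variational inequality for $A+\nabla J$ is solvable for every admissible pair. Let $u^*$ be the unique solution for $A+\mathrm{Id}$, and choose $n$ so that $u^*\notin B_m$ for all $m\ne n$. The gradient $\nabla\beta_n(u)$ is the sum of a bounded multiple of $\mathbf 1_n$ and of $c(u)(u-\mathbf 1_n)$, with $|c(u)|\le\frac12$. Hence $\mathrm{Id}+\nabla\beta_n$ is bounded, continuous and of type $(S_+)$.

The argument of Lemma 4 now gives a solution $u$ for $A+\mathrm{Id}+\nabla\beta_n$. Either $u\in B_n$, or $\nabla\beta_n(u)=0$ and then $u=u^*$. In both cases $u$ lies outside all the other balls, so it solves the inequality for $A+\nabla J$.

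This example is not given as an integral functional. We do not know whether locality of $T$ can be dropped from Theorem 1.
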